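\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Gap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PtC}{\textnormal{\textsc{PtC-P-UCB}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Hypervolume Coverage in Probe-then-Commit Bandits: A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a probe-then-commit (PtC) bandit, a learner inspects the $d$-dimensional outcomes of $q$ out of $K$ arms in each of $T$ rounds, and then executes one of them. The main theorem of Shi (arXiv:2602.03175) asserts that the algorithm \textsc{PtC-P-UCB} has expected hypervolume gap $\tilde O(K_Pd/\sqrt{qT}+d/\sqrt T)$, where $K_P$ counts the Pareto-optimal means. We cannot prove that statement as written, because it is false: for every $q$, the gap can be $\Omega(1/\log T)$ with only $q+1$ arms. We prove the asserted rate after one change to the algorithm. If $n$ of the probe sets are drawn uniformly at random, the original commit rule has expected gap $O(d(K/q+K_P)/n)$. The asserted rate follows, without logarithms, once $n\ge\max\{K/q,\sqrt q\}\sqrt T$. The proof consists of Minkowski's first inequality, Jensen's inequality and a telescoping sum, and it uses no concentration bound. The same idea gives $\tilde O(d\sqrt{K/T})$ for the unmodified algorithm when $q\ge K_P$. We also show that no learner can avoid a term of order $\min\{1,K/(qT)\}$.
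\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless device can often measure several links or edge servers before it sends its traffic to one of them. Each measurement reports several quantities, such as rate, delay and energy, and no candidate need be best in all of them. Shi~\cite{shi} modeled this situation as a multi-objective bandit with \emph{probe-then-commit} (PtC) feedback. The learner is judged by comparing the volume dominated by mixtures of its executed outcomes with the volume dominated by mixtures of the Pareto-optimal means.

The algorithm \PtC{} of~\cite{shi} has two parts. Its \emph{probe rule} picks $q$ arms whose upper confidence vectors have the largest hypervolume. Its \emph{commit rule} executes the observed outcome that adds the most hypervolume. Theorem~1 of~\cite{shi} asserts that the expected gap is $\tilde O(K_Pd/\sqrt{qT}+d/\sqrt T)$. The argument there builds confidence intervals, counts the probes of each Pareto arm, and treats learning error and execution noise separately.

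The counting step~\cite[Lemma~2]{shi} fails, and so does the theorem. When the frontier has more than $q$ points, the probe rule can settle on $q$ of them and visit another only $O(\log T)$ times. The commit rule is sound, however, and it can be analyzed without estimating any mean. The remaining gap is at most a constant times the sum of the expected gains offered by the Pareto arms. A random probe set collects a fixed share of that sum, and the total gain over all rounds is bounded.

The paper makes the following contributions.
\begin{itemize}
\item \textbf{A short proof of the coverage rate (Sec.~\ref{subsec:main}).} With $n$ rounds of uniform probing, the expected gap is $O(d(K/q+K_P)/n)$. For large $T$, changing a vanishing fraction of the probe sets therefore gives the rate asserted in~\cite{shi}. Appendix~\ref{app:main} contains the whole proof and uses none of the other appendices.

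\item \textbf{A guarantee for the unmodified algorithm (Sec.~\ref{subsec:orig}).} If $q\ge K_P$, then \PtC{} itself attains the asserted rate up to a factor $\sqrt K$.

\item \textbf{Necessity of a correction (Sec.~\ref{subsec:lower}).} With $K=K_P=q+1$, the asserted rate fails for \PtC{}, even on one fixed instance. When $K$ is too large relative to $T$, it fails for every learner.

\item \textbf{Scalarized regret (Sec.~\ref{sec:scalar}).} The other headline bound of~\cite{shi} also needs a restriction. We prove it, without its factor $d$, for linear scalarizers, and we prove a pseudo-regret version for general scalarizers.
\end{itemize}

\subsection{Related Work}

\subsubsection{Multi-objective bandits and hypervolume}
Confidence-bound methods for vector rewards appear in~\cite{drugan}, and hypervolume regret bounds for black-box optimization in~\cite{golovin}. The model, the metric and both rules studied here are due to Shi~\cite{shi}. Gutowski \emph{et al.}~\cite{gutowski} analyze a similar optimistic rule by Lipschitz continuity and summation of confidence radii, as we do for the probe rule in Theorem~\ref{thm:orig}. Their benchmark is a slate of fixed size, and their model has no commit step or convex hull.

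\subsubsection{Extra observations and pure exploration}
Regret of order $\sqrt{KT/q}$, up to logarithms, is known for prediction with limited advice~\cite{seldin}. Probing before playing is studied in~\cite{bhaskara}. Our counterexample is an instance of a conflict identified by Bubeck, Munos and Stoltz~\cite{bubeck}: a rule with small cumulative regret samples some arms too rarely to do well on a terminal objective.

\subsubsection{Greedy selection}
Bounding an optimality gap by a sum of marginal gains is the classical method of~\cite{nemhauser}, and Das and Kempe~\cite{das} allow a constant factor in that bound. Our averaging over a random probe set is taken from the analysis of stochastic greedy selection by Mirzasoleiman \emph{et al.}~\cite{lazier}. What we add is Lemma~\ref{lem:gain}, which supplies such a bound for convexified hypervolume and noisy outcomes.

\subsubsection{Convex hulls of random points}
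The volume of the convex hull of a body and a point is a convex function of the point~\cite{fary}. Its expression through pyramids over facets is standard in the study of illumination bodies; see~\cite{horvath}. Hayakawa~\cite{hayakawa}, building on~\cite{hlo}, showed that the hull of $N$ bounded i.i.d.\ vectors comes within $O(d/N)$ of their mean with high probability. This is the closest precedent we know for our $1/n$ rate, although we do not use it.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The order $\preceq$ is coordinate-wise, and $x\succ y$ means $x\succeq y$ and $x\ne y$. A compact convex set $Q$ has volume $|Q|$ and support function $h_Q(\nu)=\max_{y\in Q}\langle\nu,y\rangle$. For a facet $F$, the symbol $|F|$ denotes $(d-1)$-dimensional volume.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model and Feedback}

In round $t\in[T]$, arm $k\in[K]$ has a random outcome $r_t(k)\in[0,1]^d$ with unknown mean $\mu(k)$. The learner chooses a set $S_t$ of $q$ arms, sees their outcomes, and executes some $k_t\in S_t$. Its archive is $\Y_t=\{r_s(k_s):s\le t\}$.

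A mean $\mu(k)$ is Pareto-optimal if no $k'$ has $\mu(k')\succ\mu(k)$. We fix a set $P\subseteq[K]$ with one arm for each Pareto-optimal mean, and put $K_P=|P|$.

\subsection{Performance Metric}

As in~\cite[Appendix~A]{shi}, the reference point $z$ lies below the outcome cube: we take $z_j<0$ for all $j$. For a finite nonempty $X\subset[0,1]^d$, let
\begin{equation}\label{eq:D}
D(X)=(\conv X-\R_+^d)\cap(z+\R_+^d),
\end{equation}
and let $H(X)=|D(X)|$. Thus $D(X)$ is the convex polytope dominated by $\conv X$. For a set $S$ of arms, write $G(S)=H(\{\mu(k):k\in S\})$. With $H_t=H(\Y_t)$, the hypervolume gap of~\cite{shi} is
\begin{equation}
\Gap_t=[G(P)-H_t]^+ .
\end{equation}

Every value of $H$ lies between $v=\prod_j|z_j|$ and $V=\prod_j(1+|z_j|)$. Put $\kappa=V/v$. Our $O(\cdot)$ notation hides factors that depend only on $z$. These can be exponential in $d$, as can the factors hidden in~\cite[Appendix~A]{shi}, so our upper bounds display them.

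\subsection{The Statement Under Study}

Theorem~1 of~\cite{shi} asserts that \PtC{} satisfies
\begin{equation}\label{eq:claim}
\E[\Gap_T]=\tilde O(d\rho),\qquad \rho=\frac{K_P}{\sqrt{qT}}+\frac1{\sqrt T}.
\end{equation}

\section{Motivating Examples}\label{sec:examples}

One family of instances shows both obstacles to~\eqref{eq:claim}. Let $d\ge2$ and $0\le m<K$. We list the first two coordinates of each outcome and set the others to zero. Arm $i\le m$ always returns
\[
x_i=(s_i,\tfrac12-s_i^2),\qquad s_i=i/(2m).
\]
The remaining arms return $x_0=(\frac12,0)$, with one exception. A designated arm $k^\circ>m$ returns $(1,0)$ in place of $x_0$ with probability $p$, independently in each round. We call this outcome a \emph{burst}. For $p>0$, the Pareto arms are $1,\dots,m$ and $k^\circ$, so $K_P=m+1$.

\subsubsection{A link that is rarely excellent}
Take $m=q$ and $K=q+1$. Until a burst is seen, $k^\circ$ looks useless, while each of the other $q$ arms contributes volume. An optimistic rule soon gives almost all of its probes to those arms.

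\subsubsection{A good server among many look-alikes}
Take $K$ much larger than $m$. Until a burst is seen, nothing distinguishes $k^\circ$ from the other arms that return $x_0$. Any learner must divide its $qT$ probes among them.

\section{Algorithm Design}\label{sec:alg}

\subsection{Confidence Bounds and Probe Selection}

We recall the probe rule of~\cite[Algorithm~2]{shi}. Let $N_t(k)$ count the probes of arm $k$ before round $t$, and let $\widehat\mu_t(k)$ be their average, or $0$ if there are none. For $\delta\in(0,1)$, set
\[
\beta_t=2\log\frac{2Kdt^2}{\delta},\qquad
b_t(k)=\sqrt{\frac{\beta_t}{\max\{1,N_t(k)\}}}.
\]
Note that $\beta_t>1$. The proof in~\cite{shi} takes $\delta=T^{-2}$. The vectors $u_t(k)$ and $\ell_t(k)$ are $\widehat\mu_t(k)+b_t(k)\one$ and $\widehat\mu_t(k)-b_t(k)\one$, clipped to $[0,1]^d$.

An arm $k$ is pruned permanently when some active arm $k'$ has $\ell_t(k')\succ u_t(k)$. The probe set maximizes
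\begin{equation}\label{eq:potential}
F_t(S)=H(\{u_t(k):k\in S\})
\end{equation}
over sets of $q$ active arms. If fewer than $q$ arms are active, we take all of them. In the \emph{greedy variant}, also proposed in~\cite{shi}, arms are added one at a time so as to maximize $F_t$.

\subsection{Commit Rule}

The gain offered by arm $k$, whether probed or not, is
\[
\Delta_t(k)=H(\Y_{t-1}\cup\{r_t(k)\})-H_{t-1}\ge0,
\]
where $\Y_0=\emptyset$ and $H_0=0$. The learner executes a probed arm of largest gain, so that
\begin{equation}\label{eq:commit}
H_t-H_{t-1}=\max_{k\in S_t}\Delta_t(k).
\end{equation}

\subsection{Uniform Probing Rounds}

Algorithm~\ref{alg:main} differs from \PtC{} only in the choice of $S_t$ on a prescribed set $\U$ of rounds.

\begin{algorithm}[t]
\caption{\PtC{} with uniform probing rounds}\label{alg:main}
\begin{algorithmic}[1]
\Require A fixed set $\U\subseteq\{2,\dots,T\}$ of $n\ge1$ rounds
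\For{$t=1$ to $T$}
  \If{$t\in\U$}
    \State Draw $S_t$ uniformly from all $q$-subsets of $[K]$
  \Else
    \State Choose $S_t$ as in \PtC{}
  \EndIf
  \State Observe $r_t(k)$ for $k\in S_t$
  \State Execute $k_t\in\arg\max_{k\in S_t}\Delta_t(k)$
  \State Update the archive, the counts and the averages
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The pseudocode in~\cite{shi} accepts the schedule $\{\beta_t\}$ as an input. If the logarithmic schedule is replaced by $\beta_t=t$, then every $u_t(k)$ equals $\one$, nothing is pruned, and all probe sets tie. With uniformly random tie-breaking, that pseudocode then probes uniformly in every round, and Theorem~\ref{thm:main} applies with $n=T-1$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

We state and discuss the results here. The appendices give complete proofs.

\subsection{Assumption and Basic Accounting}

Let $\F_t$ be the history through round $t$. Any randomization used to choose $S_t$ is independent of the past and of the outcomes.

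\begin{assumption}[Conditionally centered noise]\label{ass}
For all $t$ and $k$, we have $\E[r_t(k)\mid\F_{t-1}]=\mu(k)$.
\end{assumption}

This is implied by the conditional sub-Gaussian assumption of~\cite{shi}, and it allows dependence between arms and between coordinates. Because the archive only grows,
\begin{equation}\label{eq:budget}
\Gap_T\le\Gap_{t-1}\ \ (2\le t\le T),\qquad \sum_{t=1}^T(H_t-H_{t-1})\le V,
\end{equation}
and each term of the sum is nonnegative.

\subsection{Frontier Learning with Uniform Probing Rounds}\label{subsec:main}

\begin{theorem}[Hypervolume gap of Algorithm~\ref{alg:main}]\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E[\Gap_T]\le \kappa V d\,\frac{K/q+K_P}{n}.
\end{equation}
The bound holds whatever the learner does outside $\U$.
\end{theorem}

\begin{corollary}[The asserted rate]\label{cor}
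(i) If $n\ge\max\{K/q,\sqrt q\}\sqrt T$, then
\[
\E[\Gap_T]\le\kappa V\Big(\frac{K_Pd}{\sqrt{qT}}+\frac d{\sqrt T}\Big).
\]
(ii) If $n=T-1$ and $q\le T$, then
\[
\E[\Gap_T]\le2\kappa V\Big(\frac{K_Pd}{\sqrt{qT}}+\frac{Kd}{qT}\Big).
\]
\end{corollary}

For fixed $K$ and $q$, part~(i) changes only $O(\sqrt T)$ probe sets, and it requires no knowledge of $K_P$. When the horizon permits, multiplying $n$ by $\kappa V$ removes the leading constant. Part~(ii) gives~\eqref{eq:claim} whenever $q\le T$ and $K/(qT)=\tilde O(\rho)$. Theorem~\ref{thm:lower} shows that the second condition cannot be dispensed with. Both statements are proved in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
A new point adds a pyramid over each facet of $D(\Y_{t-1})$ that it can see. The total pyramid volume is convex in the point, so noise cannot lower its expectation. By Minkowski's inequality, the gap is at most $\kappa d$ times the sum of these volumes over the Pareto means. A uniform round gains at least a $1/(K/q+K_P)$ share of that sum in expectation, and~\eqref{eq:budget} finishes the proof.
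\end{proof}

\subsection{Frontier Learning with the Unmodified Algorithm}\label{subsec:orig}

\begin{theorem}[Hypervolume gap of \PtC{} for $q\ge K_P$]\label{thm:orig}
Let Assumption~\ref{ass} hold, and let $q\ge K_P$ and $T\ge2$. With exact maximization of~\eqref{eq:potential} and any tie-breaking, \PtC{} satisfies
\[
\E[\Gap_T]\le\frac{dV\big(\kappa q+4\sqrt{\beta_TKT}\big)}{T-1}+\delta V.
\]
\end{theorem}

For $\delta=T^{-2}$ and $K\le T$ this is $\tilde O(d\sqrt{K/T})$, which gives~\eqref{eq:claim} when $K$ is treated as a constant. The condition $q\ge K_P$ lets the whole frontier fit in one probe set, so the optimistic maximizer covers nearly as much volume as the frontier does. The proof is in Appendix~\ref{app:orig}.

\begin{remark}[The factor $\sqrt K$ is needed]
Take $d=q=1$ and $2\le K\le T$, and break ties toward the lowest index. Let arm $K$ always return $1$, and let the others return $1-\varepsilon$, where $\varepsilon=\sqrt{(K-1)/T}$. Nothing is pruned before arm $K$ is probed. In each round some $k<K$ has $N_t(k)\le\varepsilon^{-2}$, and hence $u_t(k)=1$. So arm $K$ is never probed, and $\Gap_T=\varepsilon$.
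\end{remark}

\subsection{Lower Bounds}\label{subsec:lower}

\begin{theorem}[The uncorrected statement is false]\label{thm:lower}
Let $d\ge2$ and $c_z=\frac12\prod_{j\ge2}|z_j|$.

(i) For each $q$ there is a constant $C=C(q,z)\ge1$ with the following property. On the instance of Sec.~\ref{sec:examples} with $m=q$, $K=q+1$ and any $p\in(0,1)$, \PtC{} satisfies
\begin{equation}\label{eq:lower}
\E[\Gap_T]\ge c_z\,p\,(1-p)^{C\beta_T}.
\end{equation}
This holds for exact or greedy probe selection and any tie-breaking.

(ii) For every learner and all $q,T,K,K_P$ with $K_P\le K/2$, some instance with these parameters has
\[
\E[\Gap_T]\ge\frac{c_z}{8}\min\Big\{1,\frac K{qT}\Big\}.
\]
\end{theorem}

The outcomes in these instances are bounded and i.i.d.\ over rounds, so they meet the hypotheses of~\cite{shi}. Suppose that $\log(1/\delta)=O(\log T)$, so that $\beta_T=O(\log T)$. Taking $p=1/(2C\beta_T)$ in~\eqref{eq:lower} gives a gap of $\Omega(1/\log T)$. For any $\alpha>0$, taking $p$ to be a small enough constant gives $\Omega(T^{-\alpha})$. Hence~\eqref{eq:claim} fails even if its constant may depend on the instance, and the hypothesis of Theorem~\ref{thm:orig} cannot be weakened to $q\ge K_P-1$.

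Part~(ii) accounts for the extra term in Corollary~\ref{cor}(ii). In the remaining case $K_P>K/2$, that term is at most twice the first one. The proof is in Appendix~\ref{app:lower}.

\section{Extension: Scalarized Regret}\label{sec:scalar}

Let $\phi$ be monotone and $L_\phi$-Lipschitz in $\ell_\infty$, and put $\phi^*=\max_k\phi(\mu(k))$. In its scalar mode, \PtC{} probes the $q$ active arms with the largest $\phi(u_t(k))$, and executes the one with the largest $\phi(r_t(k))$. Theorem~3 of~\cite{shi} asserts that
\[
R_T^\phi=\sum\nolimits_{t=1}^T\big(\phi^*-\phi(r_t(k_t))\big)
\]
is $\tilde O(L_\phi d\sqrt{KT/q})$ for every such $\phi$ that is concave.

A remark in~\cite[Appendix~C]{shi} already notes an obstruction for nonlinear $\phi$. For example, let $\phi(y)=\min\{y_1,y_2\}$, and let each arm return $(1,0)$ or $(0,1)$ with equal probability. Then every learner has $R_T^\phi=T/2$. The following versions do hold, and they do not need the balanced-probing hypothesis of that appendix.

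\begin{theorem}[Scalarized regret]\label{thm:scalar}
Let Assumption~\ref{ass} hold, and put $B_T=8L_\phi\sqrt{\beta_TKT/q}$.

(i) If $\phi$ is linear, the unmodified scalar mode satisfies $\E[R_T^\phi]\le B_T+\delta L_\phi T$. With probability at least $1-2\delta$, it also satisfies $R_T^\phi\le B_T+L_\phi\sqrt{2T\log(1/\delta)}$.

(ii) For general $\phi$, execute instead a probed arm with the largest $\phi(\ell_t(k))$. Then $\sum_t(\phi^*-\phi(\mu(k_t)))\le B_T$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:scalar}. It borrows from~\cite[Appendix~E]{shi} the idea of averaging the confidence radii over the probe set.

\section{Conclusion}

The hypervolume theorem of~\cite{shi} fails because its probe rule can neglect part of the frontier. Uniform probing rounds restore the asserted rate, and the proof reduces to one inequality between the remaining gap and the expected gains. We have not examined the identification and multi-modal results of~\cite{shi}, and we have not optimized the dependence on the reference point.

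\appendices

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

We use Minkowski's first inequality~\cite[Sec.~5.1 and Theorem~7.2.1]{schneider} in the following form. Let $A\subset\R^d$ be a full-dimensional convex polytope with facets $F$ and outer unit normals $\nu_F$, and let $Q$ be a convex body. Then
\begin{equation}\label{eq:mink}
\frac1d\sum_F|F|\,h_Q(\nu_F)\ge|A|^{1-1/d}|Q|^{1/d},
\end{equation}
with equality when $Q=A$.

\subsection{Step 1: Expected Gains Control the Gap}

\begin{lemma}\label{lem:gain}
For $t\ge2$, put $a_t(k)=\E[\Delta_t(k)\mid\F_{t-1}]$. Every nonempty set $S$ of arms satisfies
\[
[G(S)-H_{t-1}]^+\le\kappa d\sum_{k\in S}a_t(k).
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$. Let $A=D(\Y_{t-1})$ and $Q=D(\{\mu(k):k\in S\})$. We may assume that $|Q|>|A|$. Summing over the facets of $A$, define the convex function
\[
g(x)=\frac1d\sum_F|F|\,\big[\langle\nu_F,x\rangle-h_A(\nu_F)\big]^+ .
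\]
Each nonzero term is the volume of the pyramid with base $F$ and apex $x$. These pyramids lie in $\conv(A\cup\{x\})$ and outside the interior of $A$. Their interiors are disjoint, because the ray from $x$ through an interior point first meets $A$ in the relative interior of the base. For $x=r_t(k)$, the convex set $D(\Y_{t-1}\cup\{x\})$ contains $A$ and $x$, so $\Delta_t(k)\ge g(r_t(k))$. Jensen's inequality gives
\[
a_t(k)\ge g(\mu(k)).
\]

By~\eqref{eq:D}, each $\nu_F$ either is coordinate-wise nonnegative or equals $-e_j$ for a coordinate vector $e_j$. In the first case, $h_Q(\nu_F)=\max_{k\in S}\langle\nu_F,\mu(k)\rangle$. In the second, $h_Q(\nu_F)=-z_j=h_A(\nu_F)$. In both cases,
\[
h_Q(\nu_F)-h_A(\nu_F)\le\sum_{k\in S}\big[\langle\nu_F,\mu(k)\rangle-h_A(\nu_F)\big]^+ .
\]
Multiply by $|F|/d$ and sum over $F$. By~\eqref{eq:mink} and the concavity of $s\mapsto s^{1/d}$,
\begin{align*}
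\sum_{k\in S}g(\mu(k))&\ge|A|^{1-1/d}\big(|Q|^{1/d}-|A|^{1/d}\big)\\
&\ge\Big(\frac{|A|}{|Q|}\Big)^{1-1/d}\frac{|Q|-|A|}{d}
\ge\frac{|Q|-|A|}{\kappa d}.
\end{align*}
Since $|Q|=G(S)$ and $|A|=H_{t-1}$, the lemma follows.
\end{proof}

\subsection{Step 2: Average over the Probe Set and Telescope}

Fix $t\in\U$. The set $S_t$ meets $P$ with probability
\[
\pi\ge1-\Big(1-\frac{K_P}K\Big)^q\ge\frac{K_P}{K/q+K_P},
\]
because $(1-x)^q\le1/(1+qx)$ on $[0,1]$.

Given $\F_{t-1}$ and $S_t$, equation~\eqref{eq:commit} shows that the expected gain is at least the average of $a_t(k)$ over $k\in S_t\cap P$, where an empty average is $0$. By symmetry, each $k\in P$ has expected weight $\pi/K_P$ in this average. Lemma~\ref{lem:gain} with $S=P$ now gives
\begin{align*}
\E[H_t-H_{t-1}\mid\F_{t-1}]&\ge\frac{\pi}{K_P}\sum_{k\in P}a_t(k)\\
&\ge\frac{\Gap_{t-1}}{\kappa d\,(K/q+K_P)}.
\end{align*}
Take expectations, sum over $t\in\U$, and use~\eqref{eq:budget}. We obtain
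\[
V\ge\frac{n\,\E[\Gap_T]}{\kappa d\,(K/q+K_P)},
\]
which proves Theorem~\ref{thm:main}.

Corollary~\ref{cor}(i) follows from $K/(qn)\le1/\sqrt T$ and $n\ge\sqrt{qT}$. Part~(ii) follows from $n\ge T/2$ and $T\ge\sqrt{qT}$. \qed

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

\subsection{Step 1: Standard Facts About the Confidence Bounds}

Let $\Ev$ be the event that $\|\widehat\mu_t(k)-\mu(k)\|_\infty\le b_t(k)$ for all $t$ and $k$. The inequality is automatic when $N_t(k)=0$. By the Azuma--Hoeffding inequality, a given coordinate of the average of the first $s$ probes of an arm errs by more than $\sqrt{\beta_s/s}$ with probability at most $2e^{-2\beta_s}\le\delta/(8Kds^2)$. Since $N_t(k)\le t$ and $\beta_t$ increases, a union bound gives $\Pr(\Ev)\ge1-\delta$.

On $\Ev$ we have $\ell_t(k)\preceq\mu(k)\preceq u_t(k)\preceq\mu(k)+2b_t(k)\one$. Hence no Pareto arm is pruned, and
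\begin{equation}\label{eq:sandwich}
G(S)\le F_t(S)\le G(S)+2dV\max_{k\in S}b_t(k).
\end{equation}
The upper bound is the slab estimate also used in~\cite{shi}. To check it, put $\varepsilon=2\max_{k\in S}b_t(k)$ and take $y\in D(\{u_t(k):k\in S\})$. If $y\succeq z+\varepsilon\one$, then $y-\varepsilon\one\in D(\{\mu(k):k\in S\})$. Otherwise $y$ lies in one of the $d$ slabs $\{y_j<z_j+\varepsilon\}$ of the box $[z,\one]$, each of which has volume at most $\varepsilon V$.

Finally, let $I$ be a set of pairs $(t,k)$ with $k\in S_t$ that involves at most $K'$ arms. Then
\begin{equation}\label{eq:radii}
\sum_{(t,k)\in I}b_t(k)\le2\sqrt{\beta_TK'|I|}.
\end{equation}
Indeed, an arm that occurs in $s$ pairs contributes at most $\sqrt{\beta_T}\,(1+\sum_{i=1}^{s-1}i^{-1/2})\le2\sqrt{\beta_Ts}$, and Cauchy--Schwarz bounds the sum over arms.

\subsection{Step 2: Apply Lemma~\ref{lem:gain} to the Probe Set}

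Let $t\ge2$ and $w_t=\max_{k\in S_t}b_t(k)$. On $\Ev$, the arms of $P$ are active. Since $K_P\le q$, we have $F_t(P)\le F_t(S_t)$, and~\eqref{eq:sandwich} gives $G(P)\le G(S_t)+2dVw_t$. Lemma~\ref{lem:gain} and~\eqref{eq:commit} then yield
\begin{align*}
\Gap_T\,\mathbb I\{\Ev\}&\le[G(S_t)-H_{t-1}]^++2dVw_t\\
&\le\kappa dq\,\E[H_t-H_{t-1}\mid\F_{t-1},S_t]+2dVw_t.
\end{align*}
Take expectations and sum over $t=2,\dots,T$. The gains total at most $V$ by~\eqref{eq:budget}, and $\sum_tw_t\le2\sqrt{\beta_TKT}$ by~\eqref{eq:radii}. Divide by $T-1$ and add $\delta V$ for the complement of $\Ev$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Step 1: The Cost of Seeing No Burst}

Call the instance with $p=0$ the \emph{null instance}. Let $N$ be the number of probes of $k^\circ$ in a run on it, and suppose that $\E[N]\le B$, where $B\ge1$.

Run the learner on the instance with $p\in(0,1)$, using the same internal randomness. The two runs agree until a burst is seen. So no burst is seen with probability $\E[(1-p)^N]$, which is at least $(1-p)^B$ by Jensen's inequality.

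In that case $D(\Y_T)$ lies in the part of the benchmark region where $y_1\le\frac12$. It misses the box $(\frac12,\frac{1+p}2]\times\prod_{j\ge2}[z_j,0]$, which belongs to the benchmark region and has volume $c_zp$. Therefore
\begin{equation}\label{eq:noburst}
\E[\Gap_T]\ge c_z\,p\,(1-p)^B .
\end{equation}

\subsection{Step 2: Proof of Part (i)}

Work on the null instance, where $\Ev$ holds surely and arms $1,\dots,q$ are never pruned. For $i\in[q]$, the monotone functional $2s_iy_1+y_2$ has $x_i$ as its unique maximizer among $x_0,\dots,x_q$. So adding arm $i$ to a nonempty set that lacks it strictly increases $G$.

For $S\subsetneq[q]$, let $i(S)$ be the largest element of $[q]\setminus S$. The set $S\cup\{i(S)\}$ contains arm $q$, and $x_q\succeq x_0$. Hence
\[
G(S\cup\{i(S)\})=G(S\cup\{i(S),k^\circ\})>G(S\cup\{k^\circ\}).
\]
Let $\gamma>0$ be the least of these finitely many differences. It depends only on $q$ and $z$.

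Suppose that $k^\circ\in S_t$. Under exact maximization, let $S=S_t\setminus\{k^\circ\}$. Under greedy selection, let $S$ be the set of arms chosen before $k^\circ$. In either case,
\[
F_t(S\cup\{k^\circ\})\ge F_t(S\cup\{i(S)\}).
\]
By~\eqref{eq:sandwich}, some $k\in S_t$ has $2dVb_t(k)\ge\gamma$, and so $N_t(k)\le\beta_T(2dV/\gamma)^2$. Each arm can play this role in at most $1+\beta_T(2dV/\gamma)^2$ rounds. Thus $N\le C\beta_T$ with $C=(q+1)(1+(2dV/\gamma)^2)$, and~\eqref{eq:noburst} gives~\eqref{eq:lower}.

\subsection{Step 3: Proof of Part (ii)}

Take $m=K_P-1$. The null instance does not depend on $k^\circ$, and there are at least $K/2$ choices for $k^\circ$. One of them has $\E[N]\le B$ with $B=\max\{1,2qT/K\}$. For $p=1/(2B)$, Bernoulli's inequality gives $(1-p)^B\ge\frac12$. Then~\eqref{eq:noburst} gives $\E[\Gap_T]\ge c_z/(4B)$, which implies the claim. \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

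\subsection{Step 1: A Comparison Arm in Each Probe Set}

By monotonicity, some Pareto arm $k^*$ attains $\phi^*$. Let $c_t=k^*$ if $k^*\in S_t$. Otherwise let $c_t$ be an arm of $S_t$ with the smallest radius. In both cases $c_t$ is determined before the outcomes of round $t$ are seen.

On the event $\Ev$ of Appendix~\ref{app:orig}, arm $k^*$ stays active, so $\phi(u_t(c_t))\ge\phi(u_t(k^*))\ge\phi^*$. Hence $\phi^*-\phi(\ell_t(c_t))\le2L_\phi b_t(c_t)$. When $k^*\notin S_t$, the probe set has $q$ arms and $b_t(c_t)\le\frac1q\sum_{k\in S_t}b_t(k)$. Applying~\eqref{eq:radii} to the two kinds of rounds gives
\[
\sum_tb_t(c_t)\le2\sqrt{\beta_TT}+\frac2q\sqrt{\beta_TKqT}\le4\sqrt{\frac{\beta_TKT}q}.
\]
Therefore, on $\Ev$,
\begin{equation}\label{eq:compare}
\sum_t\big(\phi^*-\phi(\ell_t(c_t))\big)\le B_T.
\end{equation}

\subsection{Step 2: The Two Commit Rules}

For part~(ii), on $\Ev$ we have $\phi(\mu(k_t))\ge\phi(\ell_t(k_t))\ge\phi(\ell_t(c_t))$, and~\eqref{eq:compare} applies.

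For part~(i), the commit rule gives $\phi(r_t(k_t))\ge\phi(r_t(c_t))$. Thus
\begin{align*}
R_T^\phi\le{}&\sum_t\big(\phi^*-\phi(\mu(c_t))\big)\\
&+\sum_t\big(\phi(\mu(c_t))-\phi(r_t(c_t))\big).
\end{align*}
The first sum is at most $B_T$ on $\Ev$ by~\eqref{eq:compare}, and it is always at most $L_\phi T$. Since $\phi$ is linear, the second sum is a martingale with increments bounded by $L_\phi$. It has mean zero, and by the Azuma--Hoeffding inequality it exceeds $L_\phi\sqrt{2T\log(1/\delta)}$ with probability at most $\delta$. Both bounds follow. \qed

\end{document}
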